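\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\D{{\mathbb D}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{\mathop{\rm dist}}

\title{Weak convergence of marked empirical processes for scalar diffusions with discrete spectrum and its application to testing the diffusion hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the hypothesis that a stationary time series was obtained by sampling some scalar diffusion at a fixed time step.
Neither the drift nor the volatility is specified or assumed smooth.
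The diffusion need only be regular, with a continuous marginal distribution function and a discrete spectrum.
We fit a birth--death chain to the ranks and prove that the fitted copula depends differentiably on the empirical one, although recovering the coefficients is an ill-posed problem.
Consequently, the empirical process marked by the residuals converges at the rate $\sqrt n$, in the uniform topology, to a centered Gaussian process.
Calibrated by subsampling, the resulting Kolmogorov--Smirnov and Cram\'er--von Mises tests have asymptotically exact level at each such diffusion.
They are consistent against all stationary ergodic series (with continuous marginal and no ties) whose lag-one copula is not a limit of diffusion copulas.
They also detect bounded local perturbations of the transition density at a distance from the model that is a large multiple of $n^{-1/2}$.
A studentized variant has a distribution-free null limit.
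\end{abstract}

\section{Introduction and main results}\label{sec:1}

The object of this paper is the empirical process marked by the residuals of a fitted scalar diffusion, when both coefficients are unknown and the sampling step is fixed.
We first set up the notation and state two theorems, and then turn to their statistical background.

The norm of $L^p=L^p(0,1)$ is $\|\cdot\|_p$, the inner product of $L^2$ is $\la\cdot,\cdot\ra$, and $L^2_0$ is the subspace of functions with integral zero. Put
\[
\omega(z)=z(1-z),\qquad e_x=1_{(0,x]}-x,\qquad Jf(z)=\int_0^z f(y)\,dy .
\]
A copula $C$ on $[0,1]^2$ corresponds to the Markov operator $P$ with $C(x,y)=xy+\la e_x,Pe_y\ra$.
It is a \emph{checkerboard copula of order $n$} if it has a constant density on each square $I_j\times I_k$, where $I_j=((j-1)/n,j/n]$.

Let $\{X_t\}_{t\ge0}$ be observed at $t=1,\ldots,n$. The sampling step is thus the unit of time.

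\begin{ass}\label{ass}
(i) $X$ is a stationary regular diffusion on an interval, that is, a continuous strong Markov process which can reach every state from every interior state. The distribution function $F$ of $X_0$ is continuous.

(ii) The transition operator of $X$ is compact on $L^2(dF)$, that is, the generator has discrete spectrum.
\end{ass}

The process $U_t=F(X_t)$ is a diffusion with generator $L=\frac{d}{dz}\frac{d}{ds}$, where the scale function $s$ is continuous and strictly increasing on $(0,1)$.
From now on $P=e^L$, and $C$ is the distribution function of $(U_1,U_2)$.

\begin{rem}
Condition (ii) concerns only the tails.
By the criterion of \citet{KK}, it means that $\omega(z)|s(z)-s(1/2)|\to0$ as $z\to0$ and $z\to1$.
For $dX_t=S(X_t)dt+\sigma(X_t)dW_t$ with measurable coefficients, $S$ locally bounded and $\sigma,1/\sigma$ bounded, it holds on a compact interval with reflection, and it holds on the line if $S(x)\,{\rm sign}(x)\to-\infty$ as $|x|\to\infty$.
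It fails for $S(x)=-{\rm sign}(x)$, $\sigma=1$.
\end{rem}

We next describe the fit. For a nondecreasing $v\in L^2_0\setminus\{0\}$, the function $w_v=-Jv$ is concave and positive on $(0,1)$. Define an operator $G_v$ on $L^2_0$ by
\begin{equation}\label{Gv}
\la f,G_vg\ra=\int_0^1\frac{Jf\,Jg}{w_v}\,dv .
\end{equation}
We shall see that $0\le G_v\le I$. For $0<r<1$ let
\[
C_{v,r}(x,y)=xy+\la e_x,\,r^{1/G_v}e_y\ra ,
\]
where the function $a\mapsto r^{1/a}$ has the value $0$ at $a=0$.
Let $\rho=e^{-\lambda}$ be the largest eigenvalue of $P$ on $L^2_0$, and $u$ its increasing eigenfunction of norm one. Then $C=C_{u,\rho}$; see Section~\ref{sec:pre}.

For $n\ge4$ put $\tau_n=\lceil n^{2/5}\rceil/n$.
Let $\mathcal M_n$ be the cone of nondecreasing $v\in L^2_0$ which are constant on each $I_j$, on $(0,\tau_n]$ and on $(1-\tau_n,1)$.
Given a checkerboard copula $C_n$ of order $n$, let $P_n$ be the symmetric part of its operator, and choose
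\begin{equation}\label{est}
v_n\in\mathop{\rm argmax}\{\la v,P_nv\ra: v\in\mathcal M_n,\ \|v\|_2=1\},\qquad \rho_n=\la v_n,P_nv_n\ra .
\end{equation}
The fitted copula is $\Pi_nC_n=C_{v_n,\rho_n}$. If $\rho_n\notin(0,1)$, we put $\Pi_nC_n(x,y)=xy$.

\begin{rem}
Suppose that $v_n$ takes the values $v^1<\cdots<v^N$ on intervals of lengths $\pi_1,\ldots,\pi_N$ separated by points $z_j$, and put $\kappa_j=(-\log\rho_n)w_{v_n}(z_j)/(v^{j+1}-v^j)$.
Then $\Pi_nC_n$ is the lag-one law of the stationary birth--death chain with rate $\kappa_j/\pi_j$ from $j$ to $j+1$ and rate $\kappa_j/\pi_{j+1}$ from $j+1$ to $j$, each state being spread uniformly over its interval.
\end{rem}

Let $\D$ be the separable Banach space of functions $K$ such that $K(x,y)/(\omega(x)\omega(y))^{1/5}$ is continuous on $(0,1)^2$ and tends to $0$ at the boundary, normed by the supremum of the absolute value of this ratio.
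It contains every difference of two copulas.
Our first theorem is deterministic. It says that the fit is differentiable in the sense of Hadamard, and it is proved in Section~\ref{sec:2}.

\begin{thm}\label{T1}
Under Assumption~\ref{ass}, there is a bounded linear map $\dot\Pi:\D\to\ell^\infty([0,1]^2)$ with the following property.
If $C_n$ are checkerboard copulas of order $n$ and $\sqrt n(C_n-C)\to K$ in $\D$, then $\sqrt n(\Pi_nC_n-C)\to\dot\Pi K$ uniformly on $[0,1]^2$.
\end{thm}

Now let $R_i$ be the rank of $X_i$ among $X_1,\ldots,X_n$, and put $R_{n+1}=R_1$.
The \emph{empirical copula} $C_n$ spreads mass $1/n$ uniformly over each square $I_{R_i}\times I_{R_{i+1}}$. Define
\[
Z_n=\sqrt n\,(C_n-\Pi_nC_n).
\]
If $\hat P_n$ is the operator of $\Pi_nC_n$ and $nx,ny$ are integers, then
\[
Z_n(x,y)=\frac1{\sqrt n}\sum_{i=1}^n1_{(0,x]}(R_i/n)\left\{1_{(0,y]}(R_{i+1}/n)-\hat P_n1_{(0,y]}(R_i/n)\right\},
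\]
so $Z_n$ is an empirical process marked by residuals. Its limit is given by our second theorem, proved in Section~\ref{sec:3}.

\begin{thm}\label{T2}
Under Assumption~\ref{ass}, $Z_n$ converges weakly, in the space of continuous functions on $[0,1]^2$ with the uniform norm, to a centered Gaussian process $Z$ which is not identically zero.
\end{thm}

Tests based on marked empirical processes were developed for time series by \citet{KS}.
For diffusions, \citet{MNN} and \citet{TN} test a simple hypothesis on the drift from high-frequency data.
The latter paper names low-frequency data and composite hypotheses as two things that its method leaves untreated.
At a fixed step, parametric hypotheses can be tested through the transition density \citep{HL}.
\citet{Kr} allows one coefficient to be an unknown smooth function, provided that the other is parametric.

Here both coefficients are free, so the question is whether the data come from a scalar diffusion at all.
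\citet{HST} showed that the invariant law and one eigenpair identify a scalar diffusion, which leaves testable restrictions. The identity $C=C_{u,\rho}$ is a form of their result.
\citet{FRT} gave a conservative test of embeddability in a reversible Markov process, which may have jumps, and \citet{AS} gave a criterion for diffusions based on total positivity.
The obstacle to comparing the data directly with a fitted diffusion is that even smooth coefficients can be estimated only at the slow rates of an ill-posed problem \citep{GHR}.
Theorem~\ref{T1} shows that the fitted copula is nevertheless asymptotically linear at the parametric rate, with no smoothness at all.
In Sections~\ref{sec:4} and~\ref{sec:5} we deduce tests of the diffusion hypothesis.
To our knowledge, they are the first ones from low-frequency data to have asymptotically exact level and power at distance of order $n^{-1/2}$.

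\begin{rem}
The quantity $\rho_n$ is a version of the monotone correlation of \citet{KiS}.
Monotonicity takes the place of smoothness in our proofs.
It makes the squared error of $v_n$ smaller than $n^{-1/2}$, while the constraint has no first-order effect because $u$ is strictly increasing.
The second phenomenon is familiar for least concave majorants \citep{KW,BF}.
\end{rem}

\begin{rem}
Our limits hold for each fixed diffusion, and uniformity over the model is not claimed.
The law of $Z$ may depend on the diffusion. This is handled in Section~\ref{sec:4} by subsampling or by studentization.
\end{rem}

\section{Proof of Theorem \ref{T1}}\label{sec:2}

Throughout, $c$ denotes constants which may depend on the diffusion and on fixed exponents, and $\ve_n=n^{-1/2}$.
For $0<\gamma<1/2$ and functions of locally bounded variation on $(0,1)$, put
\[
[k]_\gamma=\|k\|_1+\int\omega^\gamma|dk|,\qquad
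K[f,g]=\iint\frac{K(x,y)+K(y,x)}2\,df(x)\,dg(y).
\]
Thus $|K[f,g]|\le\|K\|_\D[f]_{1/5}[g]_{1/5}$.
Let $T$ be equal to $(\rho-P)^{-1}$ on $\{1,u\}^\perp$ and to zero on the span of $1$ and $u$.
The theorem rests on two expansions, one for the model and one for the estimator.

\begin{lem}\label{model}
There are $k_{xy}\in L^2_0$ and real numbers $a_{xy}$ with $\sup_{x,y}([k_{xy}]_{1/12}+|a_{xy}|)<\infty$ such that
\[
\sup_{x,y}\left|C_{v,r}(x,y)-C(x,y)-\la k_{xy},v-u\ra-a_{xy}(r-\rho)\right|\le c\eta^2
\]
whenever $v\in L^2_0$ is nondecreasing and $\eta=\|\omega^{-1/30}(v-u)\|_2+|r-\rho|$ is small enough.
\end{lem}

\begin{lem}\label{estim}
Let $C_n$ and $K$ be as in Theorem~\ref{T1}. Then
\begin{gather*}
\rho_n-\rho=\ve_nK[u,u]+o(\ve_n),\qquad \|\omega^{-1/30}(v_n-u)\|_2^2=o(\ve_n),\\
\sup_{[k]_{1/12}\le1}\left|\la k,v_n-u\ra-\ve_nK[Tk,u]\right|=o(\ve_n).
\end{gather*}
\end{lem}

Together they give Theorem~\ref{T1} with
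\[
\dot\Pi K(x,y)=K[Tk_{xy},u]+a_{xy}K[u,u].
\]
This map is bounded by Lemma~\ref{norms} below.

\subsection{Preliminaries}\label{sec:pre}

We use the following classical facts on one-dimensional diffusions \citep{IM,CF}.
The operator $P$ has a strictly positive density and maps nondecreasing functions to nondecreasing ones.
The generator $L$ is self-adjoint, with Dirichlet form $\int(df/ds)^2ds$ defined on all $f\in L^2$ which are absolutely continuous with respect to $s$ and make this integral finite.
Testing against functions whose derivative has compact support gives
\begin{equation}\label{flux}
df=J(Lf)\,ds\qquad\text{for $f$ in the domain of $L$}.
\end{equation}
Hence $G=(-L)^{-1}$, defined on $L^2_0$, satisfies $dGf=-Jf\,ds$ and $\la f,Gg\ra=\int Jf\,Jg\,ds$.

The variance of $f$ is $\iint(x\wedge y-xy)\,df(x)df(y)$.
Replacing $df$ by $|df|$ therefore keeps the energy and strictly increases the variance, unless $f$ is monotone.
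So every eigenfunction for $\rho$ is monotone.
Two nonzero monotone elements of $L^2_0$ are never orthogonal, so $\rho$ is simple.
By \eqref{flux}, $du=\lambda w_u\,ds$.
Thus $u$ is continuous and strictly increasing, $G=G_u/\lambda$, and $C=C_{u,\rho}$.

We also use two facts on symmetric Markov semigroups, valid for $1<p<\infty$.
First, the semigroup is bounded analytic on $L^p$ \citep[Chapter III]{St}.
In particular $LP$ is bounded on $L^p$, and $\zeta(\zeta-L)^{-1}$ is uniformly bounded on $L^p$ in some sector $|\arg\zeta|\le\vartheta_p$ with $\pi/2<\vartheta_p<\pi$.
Second, since $P$ is compact on $L^2$, it is compact on $L^p$ and its eigenfunctions belong to $L^p$ \citep[Section 1.6]{Da}.
By the Fredholm alternative, $T$ is then bounded on $L^p$ for $2\le p<\infty$.

Introduce the averaging operator and its adjoint,
\[
Af(z)=\frac1z\int_0^zf-\frac1{1-z}\int_z^1f,\qquad
A^*f(z)=\int_z^1\frac{f(y)}y\,dy-\int_0^z\frac{f(y)}{1-y}\,dy .
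\]
Both are bounded on $L^p$, $1<p<\infty$, by Hardy's inequality. For $f\in L^2_0$ we have $Af=Jf/\omega$.
For such $f$ and $z\le1/2$, $\omega(z)^{-\gamma}|Af(z)|\le(2/z)\int_0^z\omega^{-\gamma}|f|$, and symmetrically for $z\ge1/2$. Hence
\begin{equation}\label{whardy}
\|\omega^{-\gamma}Af\|_2\le c\|\omega^{-\gamma}f\|_2\qquad(f\in L^2_0).
\end{equation}

\begin{lem}\label{norms}
(i) $|k|\le c\,\omega^{-\gamma}[k]_\gamma$. Consequently $\|k\|_p\le c[k]_\gamma$ if $p\gamma<1$, and $[kl]_{\gamma+\gamma'}\le c[k]_\gamma[l]_{\gamma'}$.

(ii) Let $p\gamma>1$. Then $[f]_\gamma\le c\|f\|_p$ for monotone $f$.
Moreover $[Af]_\gamma$, $[A^*f]_\gamma$, $[Pf]_\gamma$ and, for $f\in L^2_0$, $[Gf]_\gamma$ are at most $c\|f\|_p$.

(iii) $[u]_\gamma<\infty$ for every $\gamma$, and $[Tk]_{1/10}\le c[k]_{1/12}$.
\end{lem}

\begin{proof}
(i) follows from $|k(z)-k(1/2)|\le\omega(z)^{-\gamma}\int\omega^\gamma|dk|$ and the product rule.

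(ii) H\"older's inequality gives $\int\omega^{\gamma-1}|f|\le c\|f\|_p$.
A monotone $f$ satisfies $|f|\le\omega^{-1/p}\|f\|_p$, so an integration by parts proves the first claim. In particular $[u]_\gamma<\infty$ for every $\gamma$.
The claims for $A$ and $A^*$ follow from $\omega(Af)'=f-\int f-\omega'Af$ and $\omega(A^*f)'=-f$.
By concavity $w_u\ge(\max w_u)\,\omega$, so
\[
|dGf|=\frac{|Jf|}{\lambda w_u}\,du\le c|Af|\,du\le c\|f\|_p\,\omega^{-1/p}du .
\]
Since $Gf$ has integral zero, this proves the claim for $G$. On $L^2_0$ we have $P=G(-LP)$, which gives the claim for $P$.

(iii) Let $k^\perp$ be the projection of $k$ on $\{1,u\}^\perp$. Then $\rho Tk=k^\perp+PTk$, and $[PTk]_{1/10}\le c\|k\|_{11}\le c[k]_{1/12}$.
\end{proof}

The next lemma is a ground state representation. It removes the derivative of $v$ from \eqref{Gv}.

\begin{lem}\label{ground}
For nondecreasing $v\in L^2_0\setminus\{0\}$, put $m_v=-Av=w_v/\omega$ and $\beta_v=v/m_v$.
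Define $B_v:L^2_0\to L^2$ by $B_vf=f+\beta_vAf$. Then
\[
m_v\ge\|v\|_1/2,\qquad|\beta_v|\le1,\qquad G_v=I-B_v^*B_v .
\]
In particular $0\le G_v\le I$ and $\|B_v\|\le1$.
\end{lem}

\begin{proof}
Concavity gives $w_v\ge(\max w_v)\,\omega$, and $\max w_v=\|v\|_1/2$.
By monotonicity, $w_v(z)\ge z|v(z)|$ where $v(z)\le0$, and $w_v(z)\ge(1-z)v(z)$ where $v(z)\ge0$. Hence $|\beta_v|\le1$.
For $f\in L^2_0$,
\[
d\left(\frac{v(Jf)^2}{w_v}\right)=\frac{(Jf)^2}{w_v}\,dv+\left\{(B_vf)^2-f^2\right\}dz .
\]
The function differentiated on the left is bounded in absolute value by $(Jf)^2/\omega$, which tends to $0$ at both ends by the Cauchy--Schwarz inequality.
Integration yields $\la f,G_vf\ra=\|f\|_2^2-\|B_vf\|_2^2$.
\end{proof}

\subsection{Proof of Lemma \ref{model}}

Write $B,m,\beta$ for $B_u,m_u,\beta_u$, and put $h=v-u$, $\hat G=G_v/(-\log r)$ and $D=\hat G-G$.
In this proof $\la\cdot,\cdot\ra$ is extended bilinearly to complex functions.

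Let $\Gamma=\{1+te^{\pm i\vartheta_{101}}:t\ge0\}$, oriented upwards. For every $a\ge0$,
\[
e^{-1/a}=\frac1{2\pi i}\int_\Gamma e^\zeta\frac a{1+\zeta a}\,d\zeta .
\]
For $\zeta\in\Gamma$, the operators $Q=(I+\zeta G)^{-1}$ and $\hat Q=(I+\zeta\hat G)^{-1}$ have norm at most $1/\sin\vartheta_{101}$ on $L^2_0$, and
\[
\hat G\hat Q-GQ=\hat QDQ=QDQ-\zeta QD\hat QDQ .
\]
With $f_x=Qe_x$, we obtain
\begin{equation}\label{contour}
C_{v,r}(x,y)-C(x,y)=\frac1{2\pi i}\int_\Gamma e^\zeta\left\{\la f_x,Df_y\ra-\zeta\la Df_x,\hat QDf_y\ra\right\}d\zeta .
\end{equation}
Since $Q=I-\zeta(\zeta-L)^{-1}$, we have $\|f_x\|_{101}\le c$ uniformly in $x$ and $\zeta$. Also $f_x=e_x-\zeta Gf_x$. Lemma~\ref{norms} therefore gives
\begin{equation}\label{fx}
[f_x]_{1/100}+[Af_x]_{1/100}\le c|\zeta|,\qquad |Af_x|+|Bf_x|\le c|\zeta|\,\omega^{-1/30}.
\end{equation}

Put $\delta=\beta_v-\beta$. From $\beta_vm_v-\beta m=h$ and $m_v-m=-Ah$ we get
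\begin{equation}\label{delta}
\delta=\frac{Bh}{m_v}=\frac{Bh}m+\frac{Bh\,Ah}{m\,m_v}.
\end{equation}
For small $\eta$, both $m$ and $m_v$ are at least $\|u\|_1/4$.
By \eqref{whardy}, each of $Ah$, $Bh$ and $\delta$, multiplied by $\omega^{-1/30}$, then has $L^2$ norm at most $c\eta$.

We have $(B_v-B)f=\delta Af$ and $G_u-G_v=B_v^*(B_v-B)+(B_v-B)^*B$. Since $\|B_v\|\le1$, \eqref{fx} gives
\[
\|(G_v-G_u)f_x\|_2\le\|\delta Af_x\|_2+\|A^*(\delta Bf_x)\|_2\le c|\zeta|\eta .
\]
Hence $\|Df_x\|_2\le c|\zeta|\eta$, and the second term in \eqref{contour} contributes $O(\eta^2)$.

For the first term, put $q=(Af_x\,Bf_y+Bf_x\,Af_y)/m$. By \eqref{fx} and \eqref{delta},
\[
\la f_x,(G_u-G_v)f_y\ra=\int\delta mq+\int\delta^2Af_x\,Af_y=\la h,B^*q\ra+O(|\zeta|^2\eta^2).
\]
Expanding $1/(-\log r)$ around $r=\rho$, we find
\[
\la f_x,Df_y\ra=-\frac1\lambda\la h,B^*q\ra+\frac{r-\rho}{\rho\lambda}\la f_x,Gf_y\ra+O(|\zeta|^2\eta^2).
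\]
The expansion of the lemma thus holds with
\[
k_{xy}=-\frac1{2\pi i\lambda}\int_\Gamma e^\zeta B^*q\,d\zeta,\qquad
a_{xy}=\frac1{2\pi i\rho\lambda}\int_\Gamma e^\zeta\la f_x,Gf_y\ra\,d\zeta .
\]
These are real by conjugation symmetry, and $a_{xy}$ is bounded.
By Lemma~\ref{norms}, $[1/m]_\gamma$ and $[\beta]_\gamma$ are finite for every $\gamma$, so \eqref{fx} and the product inequality give $[q]_{1/25}\le c|\zeta|^2$.
Finally $B^*q=q-\int q+A^*(\beta q)$, whence
$[B^*q]_{1/12}\le c([q]_{1/25}+\|q\|_{13})\le c|\zeta|^2$.
Integration along $\Gamma$ bounds $[k_{xy}]_{1/12}$. \qed

\subsection{Proof of Lemma \ref{estim}}

Put $K_n=\sqrt n(C_n-C)$ and $V(v)=\int\omega^{1/5}dv$. Constants may now depend on $\sup_n\|K_n\|_\D$.
Every $f\in L^2_0$ with $[f]_{1/5}<\infty$ equals $-\int e_z\,df(z)$, the integral converging in $L^2$.
For such $f,g$, and for any $\xi\in L^2_0$, it follows that
\begin{equation}\label{hoeff}
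\la f,(P_n-P)g\ra=\ve_nK_n[f,g],\qquad\la f,\xi\ra=-\int J\xi\,df .
\end{equation}

\emph{Step 1: consistency.}
Let $v\in\mathcal M_n$ have norm one. Then $\|v\|_\infty\le\tau_n^{-1/2}$ and $dv$ is carried by $[\tau_n,1-\tau_n]$. Integrating by parts,
\[
V(v)\le2\tau_n^{1/5}\|v\|_\infty+\int_{\tau_n}^{1-\tau_n}|v|\,\omega^{-4/5}\le c\tau_n^{-3/10}.
\]
So $|\la v,(P_n-P)v\ra|\le c\ve_n\tau_n^{-3/5}\le cn^{-7/50}$, uniformly in $v$.
Averaging $u$ over the cells of $\mathcal M_n$ and normalizing gives unit vectors of $\mathcal M_n$ tending to $u$.
Hence $\rho_n\to\rho$ and $\la v_n,Pv_n\ra\to\rho$.
As $\rho$ is simple and isolated and $\la v_n,u\ra\ge0$, we conclude that $v_n\to u$ in $L^2$.

\emph{Step 2: moments of $v_n$.}
Call $0$, $1$ and the jump points of $v_n$ the \emph{knots}. Put $\xi_n=P_nv_n-\rho_nv_n$.
The cone $\mathcal M_n$ is generated by the functions $-e_z$ with $z=j/n\in[\tau_n,1-\tau_n]$.
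Differentiating the Rayleigh quotient in these directions, and noting that $J\xi_n$ is linear on each $I_j$, we get
\begin{equation}\label{KKT}
J\xi_n\ge0\ \text{ on }[\tau_n,1-\tau_n],\qquad J\xi_n=0\ \text{ at the knots}.
\end{equation}
On the other hand,
\begin{equation}\label{split}
J\xi_n=J(Pv_n-\rho_nv_n)+\ve_nN_n,\qquad N_n(z)=K_n[e_z,v_n],\qquad|N_n|\le cV(v_n)\,\omega^{1/5}.
\end{equation}
Since $\ve_n\tau_n^{-4/5}\le n^{-1/50}$, at the knots we have
\[
\rho_nw_{v_n}\le-JPv_n+cn^{-1/50}V(v_n)\,\omega .
\]
The left side is linear between knots. The right side is concave, because $Pv_n$ is nondecreasing. So the inequality holds on $[0,1]$.
It says that $\rho_nv_n$ is dominated in the convex order by the nondecreasing function $Pv_n+cn^{-1/50}V(v_n)(2z-1)$.
For $p>5$, Lemma~\ref{norms}(ii) now gives
\[
\rho_n\|v_n\|_p\le\|Pv_n\|_p+cn^{-1/50}\|v_n\|_p .
\]
Compactness of $P$ on $L^p$ implies $\|Pf\|_p\le(\rho/2)\|f\|_p+c\|f\|_2$.
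Indeed, otherwise there would be unit vectors $f_j$ of $L^p$, tending weakly to $0$, with $\|Pf_j\|_p>\rho/2$.
Hence $\|v_n\|_p$ is bounded for every finite $p$.

It follows that $[v_n]_\gamma$ is bounded for every $\gamma$ and that $v_n\to u$ in every $L^p$, $p<\infty$.
The measures $\omega^{1/5}dv_n$ are bounded and converge vaguely to $\omega^{1/5}du$. By the definition of $\D$,
\begin{equation}\label{Nn}
\sup_z\omega(z)^{-1/5}|N_n(z)-N(z)|\to0,\qquad N(z)=K[e_z,u],
\end{equation}
and $\omega^{-1/5}N$ is continuous and vanishes at both ends.

\emph{Step 3: the constraint is negligible.} We claim that
\begin{equation}\label{resid}
\sup_z\omega(z)^{-1/10}|J\xi_n(z)|=o(\ve_n).
\end{equation}
Let $\tilde N_n$ interpolate $N_n$ linearly between the knots.
Between two consecutive knots $v_n$ is constant, so $J(Pv_n-\rho_nv_n)$ is convex and lies below its chord.
By \eqref{KKT} and \eqref{split}, this means that $J\xi_n\le\ve_n(N_n-\tilde N_n)$.
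The largest gap between knots tends to $0$, because $v_n\to u$ and $u$ is strictly increasing.
Thus $N_n-\tilde N_n\to0$ uniformly, by \eqref{Nn}.
Also $|N_n-\tilde N_n|\le c\omega^{1/5}$, since $\omega^{1/5}$ is concave.
The geometric mean of these two bounds gives $J\xi_n\le o(\ve_n)\omega^{1/10}$.

On $[\tau_n,1-\tau_n]$ the lower bound is \eqref{KKT}.
Outside this interval, $\|\xi_n\|_{20}\le c$ gives
\[
|J\xi_n|\le c\omega^{19/20}\le c\tau_n^{17/20}\omega^{1/10}\le cn^{-51/100}\omega^{1/10}.
\]
This proves \eqref{resid}.

\emph{Step 4: linearization.}
Put $h_n=v_n-u$. Then $(\rho-P)h_n=(\rho-\rho_n)v_n+(P_n-P)v_n-\xi_n$.
By \eqref{hoeff}, \eqref{Nn} and \eqref{resid}, uniformly in $\chi\in L^2_0$,
\[
\la(\rho-P)\chi,h_n\ra=(\rho-\rho_n)\la\chi,v_n\ra+\ve_nK[\chi,u]+o(\ve_n)[\chi]_{1/10}.
\]
The choice $\chi=u$ gives the expansion of $\rho_n$.
Next take $\chi=Tk$, for which $\la\chi,v_n\ra=\la\chi,h_n\ra$.
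Since $\la u,h_n\ra=-\|h_n\|_2^2/2$, Lemma~\ref{norms}(iii) yields, uniformly in $k$,
\begin{equation}\label{lin}
\la k,h_n\ra=\ve_nK[Tk,u]-\tfrac12\la k,u\ra\|h_n\|_2^2+o(\ve_n)[k]_{1/12}.
\end{equation}

\emph{Step 5: the quadratic term.}
Apply \eqref{lin} to $k_n=\omega^{-1/15}h_n$.
By Step 2, $[k_n]_{1/12}\le c[\omega^{-1/15}]_{1/14}[h_n]_{1/84}\le c$, and $k_n\to0$ in $L^2$.
The signed measures $\omega^{1/5}d(Tk_n)$ are therefore bounded and tend vaguely to zero.
Hence $K[Tk_n,u]=-\int N\,d(Tk_n)\to0$, and \eqref{lin} becomes
\[
\|\omega^{-1/30}h_n\|_2^2=o(\ve_n)+o(\|h_n\|_2^2).
\]
As $\omega\le1$, the left side is $o(\ve_n)$. Inserting this in \eqref{lin} gives the last assertion of the lemma. \qed

\section{Proof of Theorem \ref{T2}}\label{sec:3}

From now on $C_n$ is the empirical copula and $K_n=\sqrt n(C_n-C)$. We need two lemmas.

\begin{lem}\label{copula}
$K_n$ converges weakly in $\D$ to a centered Gaussian element $\C$.
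\end{lem}

\begin{lem}\label{nondeg}
For $0<x<y<1$, the variance of $\C(x,y)-\C(y,x)$ is positive.
\end{lem}

By Lemma~\ref{copula}, Theorem~\ref{T1} and the extended continuous mapping theorem \citep[Theorem 1.11.1]{VW}, $Z_n$ converges weakly in the uniform norm to
\[
Z=\C-\dot\Pi\C .
\]
This process is centered Gaussian, and it is continuous because every $Z_n$ is.
The fitted copulas are symmetric, so $Z$ and $\C$ have the same antisymmetric part. It is nonzero by Lemma~\ref{nondeg}.

\subsection{Proof of Lemma \ref{copula}}

Weighted convergence of copula processes was proved by \citet{BBV} under conditions on second derivatives. We use concavity instead.

The chain $(U_i)$ is reversible, has a positive transition density and has a spectral gap.
It is therefore geometrically ergodic \citep{RT}, and hence $\beta$-mixing at a geometric rate \citep[Theorem 3.7]{Br}. The same holds for the pairs $(U_i,U_{i+1})$.
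For such sequences, the empirical process indexed by a measurable VC-subgraph class with an envelope in $L^p$, $p>2$, converges weakly to a Gaussian process with bounded, $L^2$-uniformly continuous paths \citep[Theorem 2.1]{AY}.

Let $F_n$ be the empirical distribution function of $(U_i,U_{i+1})$, $1\le i\le n$. Put $\F_n=\sqrt n(F_n-C)$ and $a=4/9$.
Apply the theorem to the indicators $1_{(0,x]\times(0,y]}$ and to the functions $x^{-a}1_{(0,x]\times(0,y]}$, whose envelope is $U_1^{-a}$.
It shows that $\F_n$ converges weakly to a continuous centered Gaussian process $\F$, and that
\begin{equation}\label{wF}
\sup_{x,y}x^{-a}|\F_n(x,y)|=O_P(1).
\end{equation}
Let $x'$ be the order statistic of rank $\lceil nx\rceil$ of $U_1,\ldots,U_n$, and define $y'$ likewise. Uniformly in $x,y>0$,
\begin{align}
K_n(x,y)&=\F_n(x',y')+\sqrt n\{C(x',y')-C(x,y)\}+O(n^{-1/2}),\label{K1}\\
\sqrt n(x'-x)&=-\F_n(x',1)+O(n^{-1/2}).\label{K2}
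\end{align}
By \eqref{flux}, $|dPf|\le c\|f\|_2\,ds$. So $P$ maps $L^2$ continuously into the continuous functions on $(0,1)$, with locally uniform convergence.
In particular $\partial_1C(x,y)=P1_{(0,y]}(x)$ is continuous on $(0,1)^2$, and so is $\partial_2C$ by symmetry.
Therefore $K_n$ converges weakly, uniformly on compact subsets of $(0,1)^2$, to
\begin{equation}\label{CC}
\C(x,y)=\F(x,y)-\partial_1C(x,y)\F(x,1)-\partial_2C(x,y)\F(y,1).
\end{equation}

To control the boundary, we show that
\begin{equation}\label{wK}
\sup_{x,y}x^{-a}|K_n(x,y)|=O_P(1).
\end{equation}
If $x\wedge y\le n^{-9/10}$, then $|K_n(x,y)|\le\sqrt n(x\wedge y)\le x^a$.
Otherwise $n^{-1/2}x^a\le x$, and \eqref{wF} and \eqref{K2} give $x'/x\le2+O_P(1)(x'/x)^a$.
So $x'/x=O_P(1)$ and $\sqrt n|x'-x|\le O_P(1)x^a$, uniformly, and likewise for $y$.
The function $C(x,\cdot)$ is nondecreasing and vanishes at $0$. It is concave because $P$ preserves monotonicity. Hence
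\[
\sqrt n|C(x',y')-C(x,y)|\le\sqrt n|x'-x|+\frac{x\wedge y}y\sqrt n|y'-y|\le O_P(1)x^a .
\]
With \eqref{wF} and \eqref{K1}, this proves \eqref{wK}.

Reversing time transposes $K_n$, and replacing $X$ by $-X$ turns it into $K_n(1-x,1-y)$.
Thus \eqref{wK} also holds with $y$, $1-x$ or $1-y$ in the weight, and
$|K_n(x,y)|\le O_P(1)(\omega(x)\omega(y))^{2/9}$ uniformly.
Since $2/9>1/5$, the convergence on compact sets extends to convergence in $\D$. \qed

\subsection{Proof of Lemma \ref{nondeg}}

By \eqref{CC} and the symmetry of $C$, the variable in question is $\F(x,y)-\F(y,x)$.
Its variance is the limit of $n^{-1}{\rm Var}\sum_{i\le n}\phi(U_i,U_{i+1})$, where $\phi=1_{(0,x]\times(x,y]}-1_{(x,y]\times(0,x]}$.
Conditioning on the $U_i$ with odd index bounds this limit from below by
\[
\tfrac12E\,{\rm Var}\left(\phi(U_1,U_2)+\phi(U_2,U_3)\mid U_1,U_3\right).
\]
On the event $\{U_1\le x,\ U_3>y\}$ the sum equals $1_{(x,y]}(U_2)$. The bound is positive because the transition density is. \qed

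\section{Application 1: Kolmogorov--Smirnov and Cram\'er--von Mises type tests of the diffusion hypothesis}\label{sec:4}

\subsection{Problem setting and test procedure}

We observe $X_1,\ldots,X_n$ from a stationary ergodic sequence with a continuous marginal distribution function and, almost surely, no ties.
The null hypothesis is
\begin{center}
$H_0$: \emph{the sequence is sampled from some process satisfying Assumption~\ref{ass}.}
\end{center}
Let $\|\cdot\|$ be either the uniform norm or the $L^2$ norm on $[0,1]^2$, and put $\mathcal T_n=\|Z_n\|$.
Choose integers $b=b_n\to\infty$ with $b/n\to0$.
Following the subsampling method of \citet{PR}, compute the same statistic on each of $\lfloor n/b\rfloor$ disjoint consecutive blocks of length $b$.
Let $p_n$ be the fraction of blocks whose statistic is at least $\mathcal T_n$. We reject $H_0$ at level $\alpha$ when $p_n\le\alpha$.

\subsection{Justification of proposed procedure}

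Let $\mathcal D$ be the closure of the set of lag-one copulas allowed by $H_0$, and let $\dist$ refer to $\|\cdot\|$.
The two norms give the same closure, since copulas are uniformly Lipschitz.

To define local alternatives, fix a diffusion satisfying Assumption~\ref{ass} and a bounded measurable $\psi$ with
\[
E[\psi(U_1,U_2)\mid U_1]=E[\psi(U_1,U_2)\mid U_2]=0 .
\]
Put $K_\psi(x,y)=E[\psi(U_1,U_2)1\{U_1\le x,U_2\le y\}]$. Then $C+n^{-1/2}K_\psi$ is a copula for large $n$.

\begin{prop}\label{test}
(i) Under $H_0$, $p_n$ converges in distribution to the uniform law on $(0,1)$.

(ii) If the lag-one copula of the sequence is not in $\mathcal D$, then almost surely $p_n=0$ for all large $n$.

(iii) Let the $n$th sample come from the stationary Markov chain with copula $C+n^{-1/2}K_\psi$.
Then $p_n$ converges in distribution to $1-\Phi(\|Z+\theta\|)$, where $\Phi$ is the distribution function of $\|Z\|$ and $\theta=K_\psi-\dot\Pi K_\psi$. Moreover,
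\[
\|\theta\|\ge\limsup_{n\to\infty}\sqrt n\,\dist(C+n^{-1/2}K_\psi,\mathcal D).
\]
\end{prop}

By (iii), the limiting power at a given diffusion tends to one as the rescaled distance from the model grows.
Lemma~\ref{closure}(ii) below shows that, among copulas satisfying mild conditions, passing to the closure in (ii) excludes no alternative.

\begin{proof}
(i) The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function \citep{Ts}, so $\Phi$ is continuous.
Let $\Phi_n$ be the empirical distribution function of the block statistics.
By Theorem~\ref{T2}, $E\Phi_n(t)\to\Phi(t)$, and geometric mixing gives ${\rm Var}\,\Phi_n(t)=O(b/n)$.
Hence $\Phi_n\to\Phi$ uniformly in probability, and $p_n=1-\Phi(\mathcal T_n)+o_P(1)$. Another use of Theorem~\ref{T2} proves the claim.

(ii) By the ergodic theorem, $C_n$ converges uniformly to the lag-one copula, almost surely.
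By Lemma~\ref{closure}(i), $\mathcal T_n\ge\sqrt n\,\dist(C_n,\mathcal D)$. Every block statistic is at most $\sqrt b=o(\sqrt n)$.

(iii) Under the diffusion, the log-likelihood ratio is
\[
n^{-1/2}\sum_{i<n}\psi(U_i,U_{i+1})-\tfrac12E\psi(U_1,U_2)^2+o_P(1),
\]
and it is asymptotically normal jointly with $\F_n$.
By the Markov property and the centering of $\psi$, its limiting covariance with $\F_n(x,y)$ is $K_\psi(x,y)$, which vanishes for $y=1$.
So the alternatives are contiguous, and by Le Cam's third lemma and \eqref{CC}, $K_n$ converges under them to $\C+K_\psi$ in $\D$.
Theorem~\ref{T1} shows that $Z_n$ converges to $Z+\theta$. By contiguity, $\Phi_n\to\Phi$ still holds.

Finally, let $C_n'$ be the checkerboard copula which agrees with $C+n^{-1/2}K_\psi$ on the grid of mesh $1/n$.
The two differ by at most $2\min\{1/n,\omega(x),\omega(y)\}$, which is $O(n^{-3/5})$ in $\D$.
Theorem~\ref{T1} gives $\sqrt n(C+n^{-1/2}K_\psi-\Pi_nC'_n)\to\theta$, and $\Pi_nC_n'\in\mathcal D$.
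\end{proof}

Theorem~\ref{T2} also yields a statistic with a distribution-free null limit.
It combines the block $t$-statistic of \citet{IbM} with sample splitting as in \citet{KR}.
Fix $q\ge2$. Take $q+1$ blocks of length $\lfloor n/(q+1)-\sqrt n\rfloor$, separated by gaps of length $\lfloor\sqrt n\rfloor$, and let $Z^{(0)},\ldots,Z^{(q)}$ be their marked empirical processes.

\begin{prop}
Under $H_0$, the one-sample $t$-statistic of the numbers $\iint Z^{(0)}Z^{(j)}\,dx\,dy$, $j=1,\ldots,q$, converges in distribution to Student's law with $q-1$ degrees of freedom.
\end{prop}

\begin{proof}
By Theorem~\ref{T2} and $\beta$-mixing, the processes converge jointly to independent copies of $Z$.
Given the first copy, the $q$ integrals are independent centered normal variables with a common variance.
This variance is almost surely positive, since $Z$ is not identically zero. The continuous mapping theorem applies.
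\end{proof}

We make no claim about the consistency of this variant.

\subsection{A technical lemma}

If copulas $C_k\in\mathcal D$ converge uniformly, their operators $P_k$ converge strongly.
Indeed, the functions $C_k(\cdot,y)$ are concave, so their derivatives $P_k1_{(0,y]}$ converge almost everywhere.
In particular, all operators from $\mathcal D$ are self-adjoint and nonnegative, and preserve monotonicity.

\begin{lem}\label{closure}
(i) Every fitted copula belongs to $\mathcal D$.

(ii) Let $C'\in\mathcal D$ have an operator $P'$ which is compact and has norm less than one on $L^2_0$.
Suppose that the transition law $x\mapsto P'(x,\cdot)$ is weakly continuous on $(0,1)$ and constant on no interval.
Then $C'$ is the lag-one copula of a process satisfying Assumption~\ref{ass}.
\end{lem}

\begin{proof}
(i) Let $v\in\mathcal M_n\setminus\{0\}$ and $0<r<1$.
Replace each jump of $v$ by a linear piece of length $1/k$, add $J\omega/k$, and center. Call the result $v_k$.
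The measure $ds_k=dv_k/((-\log r)w_{v_k})$ is finite, has no atoms and has full support.
It is the scale measure of a reflected diffusion with discrete spectrum, whose copula is $C_{v_k,r}$.
Since $\beta_{v_k}\to\beta_v$ boundedly almost everywhere, Lemma~\ref{ground} shows that $G_{v_k}\to G_v$ strongly. Hence $C_{v_k,r}\to C_{v,r}$.
Letting $r\to0$ covers the copula $xy$.

(ii) Take diffusions, with generators $L_k$ and scale functions $s_k$, whose operators $P_k$ converge strongly to $P'$.
On $L^2_0$, the operators $Q_k=(I-L_k)^{-1}=(I-\log P_k)^{-1}$ are a fixed continuous function of $P_k$.
So they converge strongly to the same function $Q$ of $P'$, and $\|Q\|<1$.
Put $G'=Q(I-Q)^{-1}$, so that $P'=e^{-1/G'}$.

For $g\in L^2_0$ and $f=(I-Q)^{-1}g$, \eqref{flux} gives
\[
dQ_kf=-J(f-Q_kf)\,ds_k .
\]
Here $Q_kf\to G'g$ in $L^2$ and $J(f-Q_kf)\to Jg$ uniformly.
The choice $g=2z-1$, for which $-Jg=\omega>0$, shows that $ds_k$ converges vaguely on $(0,1)$ to a Radon measure $ds'$.
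Then $dG'g=-Jg\,ds'$ for every $g$. With $\varphi(t)=-t\log t$ we have $P'=G'\varphi(P')$, so
\[
dP'f=-J(\varphi(P')f)\,ds'\qquad(f\in L^2_0).
\]
If $ds'$ vanished on an interval, the transition law would be constant there.
If $ds'$ had an atom at $z$, weak continuity would give $\la e_z,\varphi(P')f\ra=0$ for all continuous $f\in L^2_0$.
Then $\varphi(P')e_z=0$ and hence $G'e_z=0$, which contradicts $dG'e_z=-Je_z\,ds'$.

So $s'$ is continuous and strictly increasing. Let $L'$ generate the diffusion with this scale and uniform invariant law.
Its Dirichlet form shows that $-L'G'g=g$ whenever $Jg$ has compact support in $(0,1)$. Such $g$ are dense in $L^2_0$ and $L'$ is closed.
Thus $G'=(-L')^{-1}$ and $P'=e^{L'}$.
\end{proof}

\section{Application 2: Testing against non-Markov alternatives}\label{sec:5}

\subsection{Problem setting and test procedure}

The tests of Section~\ref{sec:4} use only pairs of consecutive observations.
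To examine the Markov property as well, we keep the setting of that section and fix $d\ge3$.
For a copula $C'$, let $M_dC'$ be the joint distribution function of $d$ consecutive states of the stationary Markov chain with copula $C'$ and uniform marginal.
With the ranks extended periodically, put
\[
Z_n^{d}(x)=\sqrt n\left\{\frac1n\sum_{i=1}^n\prod_{j=1}^d1\{R_{i+j-1}\le nx_j\}-M_d\Pi_nC_n(x)\right\},\qquad x\in[0,1]^d .
\]
Let $p_n^{d}$ be the subsampling $p$-value of $\sup_x|Z_n^{d}(x)|$.

\subsection{Justification of proposed procedure}

\begin{prop}
(i) Under $H_0$, $Z_n^{d}$ converges weakly in $\ell^\infty([0,1]^d)$ to a tight, nonzero, centered Gaussian process, and $p_n^{d}$ is asymptotically uniform.

(ii) Suppose that the sequence is not a Markov chain with copula in $\mathcal D$.
Then, for every sufficiently large fixed $d$, almost surely $p_n^{d}=0$ for all large $n$.
\end{prop}

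\begin{proof}
Let $C',C\in\mathcal D$ have operators $P',P$, and write $1_j=1_{(0,x_j]}$. Define
\[
f'_1=1_1,\quad f'_j=1_jP'f'_{j-1},\qquad g_d=1_d,\quad g_j=1_jPg_{j+1},
\]
and define $f_j$ in the same way as $f'_j$, with $P$ in place of $P'$.
All these functions are nonincreasing with values in $[0,1]$. By telescoping,
\begin{equation}\label{tele}
M_dC'(x)-M_dC(x)=\sum_{j=1}^{d-1}\la f'_j,(P'-P)g_{j+1}\ra=\sum_{j=1}^{d-1}(C'-C)[f'_j,g_{j+1}].
\end{equation}
In particular $M_d$ is Lipschitz on $\mathcal D$ in the uniform norm, and $M_d\mathcal D$ is compact.

(i) Take $C'=\Pi_nC_n$ in the setting of Theorem~\ref{T1}.
Strong convergence of operators is uniform on compact sets, so $f'_j-f_j\to0$ in $L^2$, uniformly in $x$.
The function $\dot\Pi K$ is continuous and vanishes on the boundary, being a uniform limit of such functions.
Approximating it by smooth functions with compact support, we see from \eqref{tele} that
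\[
\sqrt n(M_d\Pi_nC_n-M_dC)\to\sum_{j=1}^{d-1}(\dot\Pi K)[f_j,g_{j+1}]\qquad\text{uniformly in }x .
\]
Next, the $j$th partial derivative of $M_dC$ is $Pf_{j-1}(x_j)\,Pg_{j+1}(x_j)$, with $f_0=g_{d+1}=1$. It is continuous on $\{0<x_j<1\}$.
Under this condition the map from a distribution function to its copula is Hadamard differentiable, tangentially to continuous functions \citep{BV}.
Hence both parts of $Z_n^{d}$, centered at $M_dC$, are continuous linear images in the limit of the empirical process of $(U_i,\ldots,U_{i+d-1})$.
That process converges by the theorem of \citet{AY} quoted above.
The limit of $Z_n^{d}$ is nonzero because it has $Z$ as a margin. The proof of Proposition~\ref{test}(i) now applies.

(ii) If the $d$-dimensional copula of the sequence belongs to $M_d\mathcal D$ for arbitrarily large $d$, the sequence is a Markov chain with copula in $\mathcal D$.
So for all large $d$ this copula is at positive distance from the compact set $M_d\mathcal D$, and the proof of Proposition~\ref{test}(ii) applies.
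\end{proof}

\begin{thebibliography}{99}\small
\bibitem[A\"it-Sahalia(2002)]{AS} A\"it-Sahalia, Y. (2002). Telling from discrete data whether the underlying continuous-time model is a diffusion. \emph{J. Finance} 57, 2075--2112.
\bibitem[Arcones and Yu(1994)]{AY} Arcones, M. A. and Yu, B. (1994). Central limit theorems for empirical and $U$-processes of stationary mixing sequences. \emph{J. Theoret. Probab.} 7, 47--71.
\bibitem[Beare and Fang(2017)]{BF} Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. \emph{Electron. J. Stat.} 11, 3841--3870.
\bibitem[Berghaus et al.(2017)]{BBV} Berghaus, B., B\"ucher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23, 743--772.
\bibitem[Bradley(2005)]{Br} Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
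\bibitem[B\"ucher and Volgushev(2013)]{BV} B\"ucher, A. and Volgushev, S. (2013). Empirical and sequential empirical copula processes under serial dependence. \emph{J. Multivariate Anal.} 119, 61--70.
\bibitem[Chen and Fukushima(2012)]{CF} Chen, Z.-Q. and Fukushima, M. (2012). \emph{Symmetric Markov Processes, Time Change, and Boundary Theory}. Princeton University Press.
\bibitem[Davies(1989)]{Da} Davies, E. B. (1989). \emph{Heat Kernels and Spectral Theory}. Cambridge University Press.
\bibitem[Florens et al.(1998)]{FRT} Florens, J.-P., Renault, E. and Touzi, N. (1998). Testing for embeddability by stationary reversible continuous-time Markov processes. \emph{Econometric Theory} 14, 744--769.
\bibitem[Gobet et al.(2004)]{GHR} Gobet, E., Hoffmann, M. and Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32, 2223--2253.
\bibitem[Hansen et al.(1998)]{HST} Hansen, L. P., Scheinkman, J. A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. \emph{J. Econometrics} 86, 1--32.
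\bibitem[Hong and Li(2005)]{HL} Hong, Y. and Li, H. (2005). Nonparametric specification testing for continuous-time models with applications to term structure of interest rates. \emph{Rev. Financ. Stud.} 18, 37--84.
\bibitem[Ibragimov and M\"uller(2010)]{IbM} Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\bibitem[It\^o and McKean(1965)]{IM} It\^o, K. and McKean, H. P. (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.
\bibitem[Kac and Krein(1958)]{KK} Kac, I. S. and Krein, M. G. (1958). Criteria for the discreteness of the spectrum of a singular string. \emph{Izv. Vyssh. Uchebn. Zaved. Mat.} no.~2, 136--153.
\bibitem[Kiefer and Wolfowitz(1976)]{KW} Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete} 34, 73--85.
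\bibitem[Kim and Ramdas(2024)]{KR} Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.
\bibitem[Kimeldorf and Sampson(1978)]{KiS} Kimeldorf, G. and Sampson, A. R. (1978). Monotone dependence. \emph{Ann. Statist.} 6, 895--903.
\bibitem[Koul and Stute(1999)]{KS} Koul, H. L. and Stute, W. (1999). Nonparametric model checks for time series. \emph{Ann. Statist.} 27, 204--236.
\bibitem[Kristensen(2011)]{Kr} Kristensen, D. (2011). Semi-nonparametric estimation and misspecification testing of diffusion models. \emph{J. Econometrics} 164, 382--403.
\bibitem[Masuda et al.(2011)]{MNN} Masuda, H., Negri, I. and Nishiyama, Y. (2011). Goodness-of-fit test for ergodic diffusions by discrete-time observations: an innovation martingale approach. \emph{J. Nonparametr. Stat.} 23, 237--254.
\bibitem[Politis and Romano(1994)]{PR} Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
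\bibitem[Roberts and Tweedie(2001)]{RT} Roberts, G. O. and Tweedie, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} 38A, 37--41.
\bibitem[Stein(1970)]{St} Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.
\bibitem[Tsirelson(1975)]{Ts} Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.
\bibitem[Tsukuda and Nishiyama(2018)]{TN} Tsukuda, K. and Nishiyama, Y. (2018). Weak convergences of marked empirical processes in a Hilbert space and their applications. arXiv:1808.05925.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\end{document}
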